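# AN INTERPOLATION LAW FOR NON-CONVEX OPTIMIZATION UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam and Muon were recently shown to share the minimax rate $T^{-(p-1)/(3p-2)}$ under a finite $p$th noise moment, when curvature and noise are both Euclidean. We determine the minimax rate, up to logarithms, when curvature, noise and stationarity are measured in three different norms $\mathsf A$, $\mathsf N$ and $\mathsf S$. The geometry enters the leading term through one number: the best constant in the interpolation inequality $\mathsf S\le\kappa\,\mathsf A^{1-\theta}\mathsf N^{\theta}$, where $\theta=p/(3p-2)$. This holds for every row-symmetric triple whose noise norm has type $p$, already in polylogarithmic dimension. A variant covers every unitarily invariant noise norm under spectral smoothness. One algorithm, which matches its update geometry to a random batch size, is optimal for all criteria $\mathsf S$ at once. In contrast, normalized momentum methods with constant hyperparameters, including Muon and Signum, can be polynomially suboptimal for every choice of update norm. Finally, under spectral smoothness, heavier tails move the strongest dimension-free criterion toward Muon's nuclear norm for nuclear noise, and away from it for Frobenius noise.

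## 1 Introduction

Modern optimizers differ largely in their geometry. Signum uses the $\ell_\infty$ norm (Bernstein et al., 2018), Muon uses the spectral norm (Jordan et al., 2024), and any other norm gives a method of the same kind (Pethick et al., 2025). Gradient noise in language models is often modeled as heavy-tailed (Zhang et al., 2020), so it is natural to ask whether the tails favor one geometry over another.

Anonymous (2026) studied this question for Adam and Muon. Under Euclidean smoothness and a Euclidean $p$th noise moment, they proved that each method is minimax optimal in its own stationarity criterion, and that the two rates coincide. They concluded that heavy tails alone do not account for Muon's advantage, and left interactions between noise and geometry open.

Their formulation separates the norm that measures success from the norms that define the problem. It still uses one norm for both curvature and noise. On that class normalized SGD already matches both methods, since both criteria are at most the Euclidean norm. To see any interaction, the remaining two norms must be separated as well.

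> **QUESTION** What is the minimax rate when curvature, noise and stationarity each have their own norm? Which method attains it, and what role does the tail index play?

The answer has a simple form. Let $\mathsf A$ be the dual of the smoothness norm, let $\mathsf N$ be the noise norm, and let $\mathsf S$ be the criterion. Up to logarithms, the leading term of the minimax rate is

$$
\left(\sup_{g\ne0}\frac{\mathsf S(g)}{\mathsf A(g)^{1-\theta}\,\mathsf N(g)^{\theta}}\right)\left(\frac{\Delta L}{T}\right)^{\frac{p-1}{3p-2}}\sigma^{\theta},\qquad \theta=\frac{p}{3p-2}. \tag{1}
$$

Thus the tail index sets the weight of the noise geometry against the curvature geometry. The weights are equal at $p=2$, and the noise takes all the weight as $p\to1$. The usual analysis converts $L$ and $\sigma$ to one norm separately. It therefore has a product of two suprema in place of the joint supremum in (1), and the product can be polynomially larger.

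We make three contributions. Table 1 compares them with earlier minimax results.

- We give one algorithm that attains (1) for all criteria simultaneously (Theorem 1). For example, under spectral smoothness and Frobenius variance it reaches the dimension-free rate $\widetilde O(T^{-1/4})$ in the Schatten-$4/3$ norm.
- We prove matching lower bounds against all randomized methods (Theorems 2 and 3). We also determine the rate for unitarily invariant noise norms that lack type $p$, such as the nuclear norm (Theorem 4).
- We show that the product of suprema is a real barrier for normalized momentum methods, whatever their update norm, step size, momentum and batch size (Theorem 6).

## 2 Problem Setting and Multiscale Framework

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the Schatten-$s$ norm. A star denotes a dual norm, and $c,C$ are positive universal constants. For $p\in(1,2]$ and an integer budget $T\ge2$, put

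$$
q=\frac p{p-1},\qquad \theta=\frac q{q+2},\qquad \Lambda=\log(2T),\qquad a_n=\sqrt{\frac{\Delta Ln}{T}},\qquad \varepsilon_T=\left(\frac{\Delta L\sigma^q}{T}\right)^{\frac1{q+2}}.
$$

For every $n>0$ we have

$$
a_n^{1-\theta}\,(\sigma n^{-1/q})^{\theta}=\varepsilon_T. \tag{2}
$$

Fix norms $\|\cdot\|$, $\mathsf N$ and $\mathsf S$ on $\mathbb R^d$, and let $\mathsf A$ be the dual of $\|\cdot\|$. The constants $\Delta,L,\sigma$ are positive.

**Assumption 1** (Initial gap). *$F:\mathbb R^d\to\mathbb R$ is differentiable and $F(0)-\inf F\le\Delta$.*

**Assumption 2** (Smoothness). *$\mathsf A(\nabla F(x)-\nabla F(y))\le L\|x-y\|$ for all $x,y$.*

**Assumption 3** (Heavy-tailed oracle). *A call at $x$ draws a fresh seed and returns only $\nabla F(x)+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\,\mathsf N(\xi)^p\le\sigma^p$. The law of $\xi$ may depend on $x$.*

The minimax risk is
$$\mathcal R_T(\mathsf S)=\inf\sup\mathbb E\,\mathsf S(\nabla F(\widehat x)).$$
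The infimum is over randomized methods that make at most $T$ calls and output any point $\widehat x$. The supremum is over instances satisfying Assumptions 1 to 3.

The *type constant* $\tau\ge1$ of $\mathsf N$ is the least number such that $\mathbb E\,\mathsf N(\sum_i\pm g_i)\le\tau(\sum_i\mathsf N(g_i)^p)^{1/p}$ for all vectors $g_i$ and independent uniform signs. We use the following standard values (Tomczak-Jaegermann, 1974; Ball et al., 1994). Hilbert norms, $\ell_p$ and Schatten-$p$ have $\tau=1$. For $b\in[p,\infty]$, the $\ell_b$ norm on $\mathbb R^r$ and the Schatten-$b$ norm on matrices with $r$ rows have $\tau\le C\sqrt{\log(2r)}$.

Let $\bar\xi_n$ be the average noise in $n$ calls at one point. Symmetrization and Jensen's inequality give

$$
\mathbb E\,\mathsf W_n(\bar\xi_n)\le\gamma,\qquad\text{where }\ \mathsf W_n=n^{1/q}\,\mathsf N/\sigma\ \text{ and }\ \gamma=2\tau. \tag{3}
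$$

### 2.1 Multiscale Steepest Descent

Algorithm 1 draws a new batch size at each step, so that every scale receives about the same number of samples. It then takes a linear minimization step over the intersection of two balls. One ball limits the loss from curvature, and the other limits the loss from noise. The algorithm does not use $\mathsf S$.

**Algorithm 1** Multiscale steepest descent

1. Put $I=\lfloor\log_4T\rfloor$, $\mathcal B=\{1,4,\dots,4^I\}$, $M=\lfloor T/(2I+2)\rfloor$ and $x_1=0$.
2. Draw $n_1,\dots,n_M\in\mathcal B$ independently, with $\mathbb P(n_t=n)\propto1/n$. Redraw the whole list until $\sum_tn_t\le T$.
3. For $t=1,\dots,M$, average $n=n_t$ calls at $x_t$ to obtain $\bar g_t$, and set
$$
u_t\in\arg\max\big\{\langle\bar g_t,u\rangle:\ \|u\|\le1/a_n,\ \ \mathsf W_n^*(u)\le1/\gamma\big\},\qquad x_{t+1}=x_t-\frac{\Delta n}{T}\,u_t.
$$
4. Return a uniformly random element $\widehat x$ of $x_1,\dots,x_M$.

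For spectral smoothness and Frobenius noise, $u_t$ rescales $\bar g_t$ and clips its singular values. The step is a normalized SGD step when only the Frobenius constraint binds, and a Muon step when only the spectral constraint binds. Larger batches move it from the first regime toward the second.

### 2.2 The Cost of a Gradient

Suppose the gradients along a run resemble a vector $g$. Exhausting the gap then takes about $\Delta L/\mathsf A(g)^2$ steps, and detecting each gradient takes about $(\sigma/\mathsf N(g))^q$ samples.

**Definition 1** (Cost and modulus). *For $g\neq0$, let*

$$
\operatorname{cost}(g)=\frac{\Delta L}{\mathsf A(g)^2}\max\Big\{1,\Big(\frac{\sigma}{\mathsf N(g)}\Big)^q\Big\},
$$

*and put $\operatorname{cost}(0)=\infty$. The hard set is $\mathcal H_T=\{g:\mathsf A(g)\le\sqrt{\Delta L},\ \operatorname{cost}(g)\ge T\}$. The modulus is $\omega_T(\mathsf S)=\sup_{g\in\mathcal H_T}\mathsf S(g)$.*

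Taking $n=\min\{T,\max\{1,(\sigma/\mathsf N(g))^q\}\}$ shows that

$$
\mathcal H_T=\{\mathsf A\le a_1\}\ \cup\bigcup_{n\in[1,T]}\{\mathsf A\le a_n,\ \mathsf W_n\le1\}. \tag{4}
$$

With suprema over $g\ne0$, define

$$
\kappa=\sup\frac{\mathsf S}{\mathsf A^{1-\theta}\mathsf N^\theta},\qquad\kappa_{\mathsf A}=\sup\frac{\mathsf S}{\mathsf A},\qquad\kappa_{\mathsf N}=\sup\frac{\mathsf S}{\mathsf N},\qquad R=\sup\frac{\mathsf A}{\mathsf N}.
$$

**Lemma 1** (Interpolation form). *We have $\omega_T(\mathsf S)\le\max\{\kappa_{\mathsf A}\sqrt{\Delta L/T},\ \kappa\varepsilon_T\}$, with equality when $R^\theta\varepsilon_T\le\sqrt{\Delta L}$.*

*Proof.* The first set in (4) contributes exactly $\kappa_{\mathsf A}a_1$. By (2), the others contribute at most $\kappa\varepsilon_T$. Scale a maximizer $g$ for $\kappa$ so that $\mathsf A(g)^{1-\theta}\mathsf N(g)^\theta=\varepsilon_T$. Then $\operatorname{cost}(g)\ge T$ and $\mathsf A(g)\le R^\theta\varepsilon_T$, which gives the equality case. □

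## 3 Upper Bounds

The following theorem is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1 to 3, Algorithm 1 makes at most $T$ calls. For every norm $\mathsf S$, its output satisfies*

$$
\mathbb E\,\mathsf S(\nabla F(\widehat x))\le58\,\gamma\,(1+\log_4T)\,\omega_T(\mathsf S).
$$

*The same holds for any family of norms $\mathsf W_n$, nondecreasing in $n$, and any $\gamma\ge1$ that satisfy the inequality in (3), with $\mathcal H_T$ defined by (4).*

There is no condition on the dimension or the accuracy. For spectral smoothness, Frobenius noise and $p=2$, Hölder's inequality gives $\|g\|_{4/3}\le\|g\|_1^{1/2}\|g\|_2^{1/2}$. Hence, for matrices of any size,

$$
\mathbb E\|\nabla F(\widehat x)\|_{4/3}\le C\Lambda\left[\sqrt{\frac{\Delta L}{T}}+\Big(\frac{\Delta L\sigma^2}{T}\Big)^{1/4}\right].
$$

**Remark 1** (Why several scales help). A step with batch size $n$ makes progress unless the gradient is the sum of a part that is small in $\mathsf A$ and a part that is small in $\mathsf N$. Either part may still be large in $\mathsf S$. If no scale makes progress, we can subtract the decompositions at consecutive scales. Each difference is small in both norms, so it lies in a multiple of $\mathcal H_T$.

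## 4 Lower Bounds and Optimality

A lower bound needs a few independent directions. In dimension one, even the noiseless rate can be improved (Chewi et al., 2023). Let $k=\lceil C_0\Lambda^6\rceil$, where $C_0$ is the universal constant of Lemma B.1.

**Assumption 4** (Nondegeneracy). *For every $g$ there are $g_1,\dots,g_k$ with $\mathsf A(g_i)\le\mathsf A(g)$, $\mathsf N(g_i)\le\mathsf N(g)$ and*

$$
\mathsf S\Big(\sum_iv_ig_i\Big)\ge\frac{\mathsf S(g)}{2k}\max_i|v_i|\qquad\text{for all }v\in\mathbb R^k.
$$

**Lemma 2** (Row symmetry suffices). *Suppose $x$ is a list of matrices, each with at least $k$ rows. If $\mathsf A,\mathsf N,\mathsf S$ are invariant under permutations and sign changes of the rows of each matrix, then Assumption 4 holds.*

*Proof.* For each matrix, say with $m$ rows, split the rows into $2k$ groups of at most $\lfloor m/k\rfloor$ rows. This writes $g$ as a sum of $2k$ pieces. One piece $g'$ has $\mathsf S(g')\ge\mathsf S(g)/(2k)$. Let $g_1,\dots,g_k$ be row permutations of $g'$ supported on disjoint rows. Setting rows to zero is an average of sign changes, so it increases none of the norms. This gives all three inequalities. □

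Lemma 2 covers entrywise norms, Schatten norms, $\ell_a\to\ell_b$ operator norms, and their weighted sums or maxima over layers. The three norms may come from different families.

**Theorem 2.** *Under Assumption 4, $\mathcal R_T(\mathsf S)\ge c\Lambda^{-23}\omega_T(\mathsf S)$.*

The proof, in Appendices B and C, embeds a Euclidean hard instance in the span of $g_1,\dots,g_k$. Such an embedding loses a power of $k$. We therefore construct a stochastic hard instance in polylogarithmic dimension. Theorems 1 and 2 and Lemma 1 now give the main result.

**Theorem 3** (Interpolation law). *Under Assumption 4,*

$$
c\Lambda^{-23}\,\omega_T(\mathsf S)\le\mathcal R_T(\mathsf S)\le C\tau\Lambda\,\omega_T(\mathsf S).
$$

*If also $R^\theta\varepsilon_T\le\sqrt{\Delta L}$, then up to factors $\tau$ and $\operatorname{polylog}T$,*

$$
\mathcal R_T(\mathsf S)\asymp\kappa_{\mathsf A}\sqrt{\frac{\Delta L}{T}}+\kappa\Big(\frac{\Delta L}{T}\Big)^{\frac{p-1}{3p-2}}\sigma^{\frac p{3p-2}}.
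$$

**Noise norms without type $p$.** The nuclear norm has a polynomially large type constant. The same algorithm remains optimal once $\mathsf W_n$ is modified.

Consider $r\times r'$ matrices with $r\le r'$. For a unitarily invariant norm $\mathsf N$, let $\varphi_{\mathsf N}(j)$ be its value on a matrix with $j$ singular values equal to one and the rest zero. Let $\|g\|_{(\ell)}$ be the sum of the $\ell$ largest singular values. Define

$$
H_n(\ell)=\max_{1\le j\le\ell}\frac{\sigma}{\varphi_{\mathsf N}(j)}\min\Big\{n^{-1/q}\Big(\frac j\ell\Big)^{1/p},\ \frac j\ell\Big\},\qquad
\mathsf W_n(g)=\max_{\substack{\ell=1,2,4,\dots\\ \ell\le r}}\frac{\|g\|_{(\ell)}}{\ell\,H_n(\ell)}. \tag{5}
$$

Let $\omega'_T(\mathsf S)$ be the supremum of $\mathsf S$ over the set (4) formed with these norms.

**Theorem 4** (Unitarily invariant noise). *Let $\mathsf A$ be a Schatten-$a$ norm with $a\in[1,2]$. Let $\mathsf N$ and $\mathsf S$ be any unitarily invariant norms, and let $r\ge k$. Then*

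$$
\frac{c\,\omega'_T(\mathsf S)}{\Lambda^{23}\log(2r)}\le\mathcal R_T(\mathsf S)\le C\Lambda\log^2(2r)\,\omega_T'(\mathsf S).
$$

*Algorithm 1 attains the upper bound with the norms (5) and $\gamma=C\log^2(2r)$.*

Table 1: Heavy-tailed minimax results. The first three have no logarithmic loss, while ours do.

| Work | Smoothness | Noise | Criterion | Lower bound requires |
|---|---|---|---|---|
| Anonymous (2026) | Euclidean | Euclidean | block norms, nuclear | size $\widetilde\Omega(\varepsilon^{-2})$ |
| Hübler et al. (2026) | spectral | nuclear | nuclear | zero-respecting methods, aspect ratio $\Omega(\varepsilon^{-2})$ |
| Zhang & Lin (2026) | spectral | nuclear | nuclear | long side $\widetilde\Omega(\varepsilon^{-2})$ |
| **Theorem 3** | any | any of type $p$ | any | row symmetry, polylogarithmic size |
| **Theorem 4** | Schatten, exponent $\ge2$ | unitarily invariant | unitarily invariant | polylogarithmic size |

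## 5 Comparison of Geometries, and Implications

Proofs for this section are in Appendix D.

**The Euclidean tie.** If $\mathsf A=\mathsf N$, then $\kappa=\sup\mathsf S/\mathsf A$ for every $p$, so the tail index cannot interact with the geometry in (1). This is the setting of Anonymous (2026), where $\kappa=1$ for the criteria of both Adam and Muon. Spectral smoothness behaves differently.

**Corollary 5** (The critical Schatten exponent). *Let $\|\cdot\|$ be the spectral norm on $r\times r'$ matrices with $k\le r\le r'$, and let $\mathsf N=\|\cdot\|_b$ with $b\in[1,\infty]$. Define $s_*$ by*

$$
\frac1{s_*}=1-\theta+\frac{\theta}{\max\{b,p\}}.
$$

*If $r^{1-1/s_*}\varepsilon_T\le\min\{\sigma,\sqrt{\Delta L}\}$, then for every $s\in[1,\infty]$, up to factors $\operatorname{polylog}(rT)$,*

$$
\mathcal R_T(\|\cdot\|_s)\asymp r^{(1/s-1/s_*)_+}\,\varepsilon_T.
$$

Thus Schatten-$s_*$ is the strongest Schatten criterion with a dimension-free rate. Table 2 shows how it moves with $p$. Nuclear and Frobenius noise give the same exponent under finite variance. Heavy tails send them to opposite ends of the range between Muon's criterion and the Euclidean one.

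Table 2: The exponent $s_*$ under spectral smoothness. Muon's criterion is $s=1$.

| Noise norm | $s_*$ | $p=2$ | $p=3/2$ | $p\to1$ |
|---|---|---|---|---|
| Nuclear | $(3p-2)/(2p-1)$ | $4/3$ | $5/4$ | $1$ |
| Frobenius | $(6p-4)/(5p-4)$ | $4/3$ | $10/7$ | $2$ |
| Spectral | $(3p-2)/(2p-2)$ | $2$ | $5/2$ | $\infty$ |

**One time scale is not enough.** A *normalized momentum method* has a batch size $B\le T$ and a momentum $\beta\in[0,1)$. It starts from $x_1=0$ and $m_0=0$, and runs

$$
m_t=\beta m_{t-1}+(1-\beta)\bar g_t,\qquad x_{t+1}=x_t-\mathcal D(m_t).
$$

It returns a uniformly random element of $x_1,\dots,x_{\lfloor T/B\rfloor}$. The map $\mathcal D$ includes the step size. It satisfies $\mathcal D(\alpha g)=\operatorname{sign}(\alpha)\mathcal D(g)$ for real $\alpha$, and $\langle g,\mathcal D(g)\rangle>0$ for $g\ne0$. This class contains exact-polar Muon, Signum, and normalized steepest descent in every norm. It does not contain Adam.

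**Theorem 6.** *For any three norms and any normalized momentum method, some instance satisfying Assumptions 1 to 3 has*

$$
\mathbb E\,\mathsf S(\nabla F(\widehat x))\ge c\min\Big\{\kappa_{\mathsf A}^{1-\theta}\kappa_{\mathsf N}^{\theta}\,\varepsilon_T,\ \ \frac{\kappa_{\mathsf N}\sqrt{\Delta L}}{R}\Big\}.
$$

The second term does not decay with $T$, so the first governs the rate.

**Remark 2** (Size of the gap). Take spectral smoothness, Frobenius noise and $\mathsf S=\|\cdot\|_{s_*}$. Then $\kappa=\kappa_{\mathsf A}=1$ and $\kappa_{\mathsf N}=r^{(1-\theta)/2}$. At small accuracy, every normalized momentum method needs $r^\theta\ge\sqrt r$ times as many samples as Algorithm 1, up to logarithms. For $p=2$, $\Delta=L=\sigma=1$ and $T=r^2$, the two errors are $\Omega(r^{-3/8})$ and $O(r^{-1/2}\log r)$. With spectral-norm noise and the ordinary Frobenius criterion, the gap in samples is a factor $r$ for every $p$, again up to logarithms.

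## 6 Related Work

The Euclidean lower bounds are due to Carmon et al. (2020) and Arjevani et al. (2023), with heavy-tailed versions by Zhang et al. (2020) and Liu & Zhou (2025). We use the rarely revealing oracle from this line of work. Transferring a Euclidean instance to another criterion through a subspace follows Anonymous (2026). Spreading the hidden information over many blocks follows Hübler et al. (2026) and Zhang & Lin (2026), who settle the case of nuclear noise with the nuclear criterion. Pethick (2026) compares Schatten geometries through upper bounds. Tao et al. (2026) separate Muon from SGD. Their lower bound for Muon uses cancellation in the momentum buffer, as does half of Theorem 6. The other half uses skewed two-point noise, as in Yu et al. (2026).

For exact oracles, Zhou et al. (2026) give a recursive hard instance in dimension seven, and they credit Wu et al. with one in logarithmic dimension. Our construction is also recursive, and is designed so that a bounded part of the gradient carries all new information.

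Mismatched geometries have a longer history in convex optimization (Srebro et al., 2011; Levy & Duchi, 2019). Our modulus is analogous to that of Donoho & Liu (1991). The telescoping argument in Theorem 1 is the classical passage from the $K$-method to the $J$-method of real interpolation (Bergh & Löfström, 1976). Geometrically distributed batch levels appear in multilevel Monte Carlo (Blanchet & Glynn, 2015).

## 7 Conclusion

The minimax rate is governed by an interpolation between the curvature norm and the noise norm, with the weight set by the tail index. Heavy tails therefore do change which geometry is attainable, and the direction of the change depends on the noise norm. One multiscale method is optimal for every criterion, while normalized momentum methods need not be.

Our bounds lose large powers of logarithms, and the algorithm needs the problem constants. We have not determined the rate for noise norms of large type constant outside Theorem 4.

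## REFERENCES

Anonymous. On the optimality of Adam under heavy-tailed noise. Under review at ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. SignSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

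S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*, 2025.

T. Pethick. When to use what Schatten-$p$ norm in deep learning? arXiv:2606.15268, 2026.

T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

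H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Mathematica*, 50, 1974.

D. Yu, H. Tao, Y. Wan, L. Luo, and L. Zhang. Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676, 2026.

Jiayu Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

Jingzhao Zhang et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## A Proof of Theorem 1

For $0\le i\le I$, put $\alpha_i=a_{4^i}=2^ia_1$. The support function of the feasible set for batch size $4^i$ is the norm

$$
K_i(g)=\min_{g=g'+g''}\Big\{\frac{\mathsf A(g')}{\alpha_i}+\frac{\mathsf W_{4^i}(g'')}{\gamma}\Big\}.
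$$

Since $T\ge2I+2$, we have $M\ge T/(4I+4)$. We first analyze the algorithm without redrawing.

**Step 1. Descent.** Write $\nabla_t=\nabla F(x_t)$ and condition on $x_t$ and on $n_t=4^i$. The choice of $u_t$ gives

$$
\langle\nabla_t,u_t\rangle\ge K_i(\nabla_t)-2K_i(\bar g_t-\nabla_t),
$$

and $\mathbb EK_i(\bar g_t-\nabla_t)\le1$ by (3). The step has norm at most $\alpha_i/L$, and $\alpha_i^2/L=4^i\Delta/T$. Smoothness therefore gives

$$
\mathbb E[F(x_{t+1})\mid x_t,\ n_t=4^i]\le F(x_t)-\frac{4^i\Delta}{T}\Big(K_i(\nabla_t)-\frac52\Big).
$$

We have $\mathbb P(n_t=4^i)=4^{-i}/Z$ with $1\le Z\le4/3$, independently of $x_t$. Hence

$$
\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\frac{\Delta}{ZT}\Big(\mathbb E\sum_{i=0}^IK_i(\nabla_t)-\frac52(I+1)\Big). \tag{6}
$$

Summing over $t$ yields

$$
\mathbb E\sum_iK_i(\nabla F(\widehat x))\le\frac{ZT}{M}+\frac52(I+1)\le8(I+1). \tag{7}
$$

Dropping the $K_i$ in (6) gives $\mathbb EF(x_t)-\inf F\le9\Delta/4$. Smoothness implies $\mathsf A(\nabla F)^2\le2L(F-\inf F)$, and $\alpha_I\ge\sqrt{\Delta L}/2$. Thus

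$$
\mathbb E\,\mathsf A(\nabla F(\widehat x))\le5\alpha_I. \tag{8}
$$

**Step 2. Telescoping over scales.** Write $\omega=\omega_T(\mathsf S)$. By (4) and homogeneity, every vector $h$ satisfies

$$
\mathsf S(h)\le\omega\,\mathsf A(h)/\alpha_0,\qquad\mathsf S(h)\le\omega\max\{\mathsf A(h)/\alpha_i,\ \mathsf W_{4^i}(h)\}.
$$

Fix $g$, and let $g=g_i'+g_i''$ attain $K_i=K_i(g)$. Then

$$
g=g_0'+\sum_{i<I}d_i+g_I'',\qquad d_i=g'_{i+1}-g'_i=g_i''-g_{i+1}''.
$$

The first expression for $d_i$ gives $\mathsf A(d_i)/\alpha_i\le K_i+2K_{i+1}$. The second gives $\mathsf W_{4^i}(d_i)\le\gamma(K_i+K_{i+1})$, because $\mathsf W_n$ is nondecreasing. For the end terms,

$$
\mathsf S(g_0')\le\omega K_0,\qquad \mathsf S(g_I'')\le\gamma\omega\big(K_I+\mathsf A(g)/\alpha_I\big).
$$

Adding these bounds,

$$
\mathsf S(g)\le\gamma\omega\Big(3\sum_iK_i(g)+\mathsf A(g)/\alpha_I\Big).
$$

By (7) and (8), $\mathbb E\,\mathsf S(\nabla F(\widehat x))\le29\gamma(I+1)\omega$.

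**Step 3. The budget.** We have $\mathbb E\sum_tn_t=M(I+1)/Z\le T/2$. So the event $\sum_tn_t\le T$ has probability at least $1/2$. Redrawing conditions on this event, which at most doubles the expectation of a nonnegative variable. □

## B A Hard Instance in Polylogarithmic Dimension

**Lemma B.1.** *There is a universal $C_0\ge1$ such that, with $k=\lceil C_0\Lambda^6\rceil$, the following holds for every real $n\in[1,T]$. There is a random pair $f:\mathbb R^k\to\mathbb R$, $e:\mathbb R^k\to\mathbb R^k$ with two properties.*

*(a) Always $f(0)-\inf f\le C_0T/n$, the map $\nabla f$ is $C_0\Lambda$-Lipschitz, and $|e|\le C_0\Lambda$.*

*(b) Let a call at $z$ return $\nabla f(z)+(n\zeta-1)e(z)$ with a fresh $\zeta\sim\mathrm{Bernoulli}(1/n)$. For every randomized method with at most $T$ calls, the output satisfies $|\nabla f(\widehat z)|\ge\Lambda^{-10}/C_0$ with probability at least $1/2$.*

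The instance is a smooth binary counter. Each node of a binary tree has a secret key, which becomes visible only near the end of its left subtree and gives access to its right subtree. Nodes of equal height share coordinates.

### B.1 Construction

Set

$$
J=\lceil\log_2(T/n)\rceil+5,\qquad\delta=\frac1{100J^2},\qquad\rho=2+3\delta,\qquad k_1=\lceil32\delta^{-2}\log(2^{J+3}T)\rceil.
$$

We use $1+Jk_1=O(\Lambda^6)$ coordinates and ignore the rest.

Let $\lambda(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\lambda'\le3/2$, and $\lambda'\ge\delta$ on $[\delta/2,1-\delta/2]$. Let $\chi(a)=\lambda((a-1+2\delta)/\delta)$. This function is $0$ for $a\le1-2\delta$ and $1$ for $a\ge1-\delta$. For $a,b\in[0,1]$ and $u\in\mathbb R$, define

$$
\Phi(a,b,u)=a+(1+\delta-a)\,\lambda(u+\delta\chi(a))+\delta\,\lambda(u-\tfrac12)+(b+\delta)\,\lambda(u-1).
$$

The following properties are read off from the formula. Subscripts denote partial derivatives.

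- **(P1)** $0\le\Phi\le1+3\delta+b\le\rho$. For $u\le1$, we have $\Phi\le1+2\delta$, and neither $\Phi$ nor $\nabla\Phi$ depends on $b$. For $u\ge1$, neither depends on $a$.
- **(P2)** $\Phi_b=\lambda(u-1)$ and $1-\lambda(u+\delta\chi(a))\le\Phi_a\le1+7\delta$.
- **(P3)** $\Phi_u\ge\delta\,[\lambda'(u+\delta\chi(a))+\lambda'(u-\frac12)+\lambda'(u-1)]$, and $\Phi_u=0$ for $u\ge2$.
- **(P4)** $\nabla\Phi$ is bounded and Lipschitz, with universal constants.

For (P2) and (P4), note that $1+\delta-a\le3\delta$ on the support of $\chi'$. Hence $(1+\delta-a)\,\delta\chi'(a)$ lies in $[0,9\delta/2]$ and is $20$-Lipschitz.

The nodes are the binary strings $v$ of length at most $J$. The height of $v$ is $J$ minus its length. Each internal node receives an independent uniform key $w_v\in\{\pm k_1^{-1/2}\}^{k_1}$. Put

$$
u_v(y)=\langle w_v,y\rangle-\frac\delta4\sqrt{1+|y|^2}.
$$

Then $\frac12\le|\nabla u_v|\le2$, and $\nabla u_v$ is $1$-Lipschitz. Concavity gives

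$$
\langle\nabla u_v(y),y\rangle\le u_v(y)+\delta/4. \tag{9}
$$

Write $z=(z_0,z_1,\dots,z_J)$ with $z_0\in\mathbb R$ and $z_j\in\mathbb R^{k_1}$, and put $y_j=\rho^{-j/2}z_j$. At every leaf set $h_v(z)=\lambda(z_0+\frac12)$. At height $j\ge1$ set

$$
h_v(z)=\rho^{-1}\Phi\big(h_{v0}(z),\,h_{v1}(z),\,u_v(y_j)\big)\in[0,1].
$$

Let $h$ be the function at the root, and let $z^\circ=(-\frac12,z_1,\dots,z_J)$. Define

$$
f(z)=\frac{\delta^3}2|z|^2-\rho^Jh(z),\qquad e(z)=\rho^J\big(\nabla h(z^\circ)-\nabla h(z)\big).
$$

The *active path* of $z$ starts at the root. At a node $v$ of height $j$, it turns left to $v0$ if $u_v(y_j)\le1$, and right to $v1$ otherwise. Call its leaf $\ell(z)$. The points $z$ and $z^\circ$ have the same active path. By (P1), the inactive child affects neither the value nor the gradient of $h_v$.

### B.2 Regularity

Let $D_j$ and $E_j$ be the largest Lipschitz constants of $h_v$ and $\nabla h_v$ at height $j$. At each point, at most one of $\Phi_a,\Phi_b$ is nonzero. The chain rule with (P2) and (P4) gives

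$$
\rho D_j\le(1+7\delta)D_{j-1}+C\rho^{-j/2},\qquad\rho E_j\le(1+7\delta)E_{j-1}+C\big(D_{j-1}+\rho^{-j/2}\big)^2.
$$

Since $(1+7\delta)/\sqrt\rho\le3/4$, the first recursion gives $D_j\le C\rho^{-j/2}$. The second then gives $\rho^jE_j\le(1+7\delta)\rho^{j-1}E_{j-1}+C$, so $\rho^JE_J\le CJ$.

Thus $\nabla f$ is $CJ$-Lipschitz. Clipping $z_0$ to $[-\frac12,\frac12]$ does not change $\nabla h$, so $|e|\le CJ$. Finally, $f(0)-\inf f\le\rho^J\le CT/n$. This proves (a).

### B.3 Small Gradients Occur Only at the Last Leaf

**Lemma B.2.** *If $|\nabla f(z)|\le\delta^5$, then $\ell(z)=1^J$.*

*Proof.* Let $v_J,\dots,v_0$ be the active path, indexed by height. Put $\mu_J=1$. Let $\mu_{j-1}=\mu_j\Phi_a$ if the path turns left at $v_j$, and $\mu_{j-1}=\mu_j\Phi_b$ otherwise, with derivatives evaluated at $v_j$. For $j\ge1$, write $u=u_{v_j}(y_j)$ and $\nabla u=\nabla u_{v_j}(y_j)$. The chain rule gives

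$$
\rho^{-j/2}\nabla_{z_j}f=\delta^3y_j-t_j\nabla u,\qquad t_j=\mu_j\Phi_u/\rho\ge0. \tag{10}
$$

This vector has length at most $\delta^5$.

*From the root down.* Suppose $\mu_j\ge1/2$. If $t_j>0$, then $u<2$ by (P3). Pairing (10) with $\nabla u$ and using (9) gives $t_j/4\le3\delta^3+2\delta^5$. In all cases $t_j\le16\delta^3$, and so $\Phi_u\le96\delta^3<\delta^2$.

By (P3), none of $u+\delta\chi(a)$, $u-\frac12$ and $u-1$ lies in $[\delta/2,1-\delta/2]$. This leaves two cases:

$$
\text{(L)}\quad u+\delta\chi(a)<\delta/2,\qquad\qquad\text{(R)}\quad u>2-\delta/2.
$$

The path turns left in case (L) and right in case (R). In both cases (P2) gives $\mu_{j-1}\ge(1-\delta^2)\mu_j$. By induction, every $\mu_j$ is at least $(1-\delta^2)^J\ge1/2$, and (L) or (R) holds at every internal node of the path.

*From the leaf up.* We have $\partial_{z_0}f=\delta^3z_0-\mu_0\lambda'(z_0+\frac12)$. This is at most $-\delta^3/4$ for $z_0\le-\frac14$, and at most $(\delta^3-\delta)/2$ for $-\frac14\le z_0\le\frac12-\delta$. Hence $z_0>\frac12-\delta$ and $h_{v_0}\ge1-\delta$.

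Now suppose $h_{v_{j-1}}\ge1-\delta$. In case (L), we have $\chi(a)=1$ and $u<-\delta/2$. By (9), $\langle\nabla u,y_j\rangle\le-\delta/4$, so $|y_j|\ge\delta/8$. Pairing (10) with $y_j/|y_j|$ then gives at least $\delta^4/8>\delta^5$, a contradiction. So case (R) holds, and

$$
\rho\,h_{v_j}\ge1+2\delta+(1-\delta^2)\ge\rho(1-\delta).
$$

By induction, every turn is a right turn. □

### B.4 Each Reveal Advances the Counter Once

Order the leaves lexicographically and put $s=\lceil\log_2(2J)\rceil\le J$. Then $3^{-s}\ge(4J)^{-2}\ge2\delta$. Call a leaf *regular* if it has no run of $s$ consecutive ones. At most a fraction $J2^{-s}\le1/2$ of the leaves are irregular, and $1^J$ is one of them. List the regular leaves as $\ell_0<\ell_1<\cdots$.

An internal node $v$ is *hidden at* a leaf $\ell$ if every leaf below $v1$ is greater than $\ell$. Let $h^\ell$ be the root function obtained by replacing $u_v$ with the constant $-1$ at every node hidden at $\ell$. It does not depend on the hidden keys. Say that $z$ *misses* at $\ell$ if $u_v(y_j)<0$ for every node $v$ hidden at $\ell$, where $j$ is the height of $v$.

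**Lemma B.3.** *Let $\ell$ be regular, let $\ell'>\ell$, and suppose $z$ misses at $\ell$. Then*

$$
\ell(z)\le\ell,\qquad\nabla h(z^\circ)=\nabla h^\ell(z^\circ),\qquad\nabla h(z)=\nabla h^{\ell'}(z).
$$

*Proof.* The active path turns left at every hidden node it meets. This gives $\ell(z)\le\ell$. It also shows that $h$, $h^\ell$ and $h^{\ell'}$ have the same active path.

Call $1-h_v$ the deficit of $v$. By (P1), the deficit is at least $1/3$ at a left turn. At a right turn, it is at least one third of the deficit of the right child.

Let $v$ be a node on the path that is hidden at $\ell$. Since $\ell(z)\le\ell$, both leaves lie below $v0$. Suppose $h_{v0}>1-2\delta$ at one of the points $z,z^\circ$, and follow the path from $v0$.

- It cannot make fewer than $s$ right turns and then a left turn. The deficit at $v0$ would be at least $3^{-s}\ge2\delta$.
- It cannot begin with $s$ right turns. Then $\ell(z)$ would have prefix $v01^s$, and so would $\ell\ge\ell(z)$, contradicting regularity.

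So the path reaches a leaf by fewer than $s$ turns, all to the right. Then $\ell=\ell(z)$ is the last leaf below $v0$, and $v$ is not hidden at $\ell'$. Moreover, the point is not $z^\circ$, because there the leaf has deficit $1$.

Consequently, in each of the two gradient identities, every replaced node on the path has $\chi(h_{v0})=0$ and $u_v<0$. At such a node $\Phi=a$ and $\nabla\Phi=(1,0,0)$, both before and after replacement. Induction from the leaf up shows that values and gradients agree along the path. □

*Proof of Lemma B.1(b).* We may assume that the method makes exactly $T$ calls. The answer to call $t$ at $z$ is

$$
\delta^3z-\rho^J\big[(1-n\zeta_t)\nabla h(z^\circ)+n\zeta_t\nabla h(z)\big]. \tag{11}
$$

Let $b_t=\zeta_1+\dots+\zeta_t$. With probability at least $3/4$, we have $b_T<4T/n$. Fix such coins and fix the method's seed. The leaf $\ell_{b_T}$ exists, since there are at least $2^{J-1}\ge16T/n$ regular leaves.

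Consider a simulated run in which the two occurrences of $h$ in (11) are replaced by $h^{\ell_{b_{t-1}}}$ and $h^{\ell_{b_t}}$, respectively. Treat the output as query $T+1$. In this run, query $t$ is independent of the keys hidden at $\ell_{b_{t-1}}$.

For fixed $y$, Hoeffding's inequality gives $\mathbb P(u_v(y)\ge0)\le e^{-\delta^2k_1/32}$. By a union bound, every query $t$ misses at $\ell_{b_{t-1}}$ with probability at least

$$
1-(T+1)2^Je^{-\delta^2k_1/32}\ge3/4.
$$

On this event, Lemma B.3 and induction on $t$ show that the real and simulated runs coincide. The second gradient identity is needed only when $\zeta_t=1$, and then $\ell_{b_t}>\ell_{b_{t-1}}$. Hence $\ell(\widehat z)\le\ell_{b_T}<1^J$. Lemma B.2 gives $|\nabla f(\widehat z)|>\delta^5\ge c\Lambda^{-10}$, with total probability at least $9/16$. □

## C Proofs of Theorems 2 and 4

### C.1 Transfer to a General Geometry

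**Lemma C.1.** *Let $n\in[1,T]$, and let $U_1,\dots,U_m:\mathbb R^k\to\mathbb R^d$ be linear. Suppose that for all $v_1,\dots,v_m\in\mathbb R^k$:*

1. $\mathsf A(\sum_bU_bv_b)\le a_n\big(\frac1m\sum_b|v_b|^2\big)^{1/2}$;
2. *either $n=1$, or* $\mathsf N(U_bv_b)\le\sigma\min\{n^{-1/q}m^{-1/p},\,m^{-1}\}\,|v_b|$ *for every $b$;*
3. $\mathsf S(\sum_bU_bv_b)\ge\frac\varepsilon m\sum_b|v_b|$.

*Then $\mathcal R_T(\mathsf S)\ge c\varepsilon\Lambda^{-11}$.*

*Proof.* Take independent copies $(f_b,e_b)$ from Lemma B.1, with independent coins $\zeta_b$. Put $\mu=\Delta n/(C_0T)$, $\nu=1/(3C_0\Lambda)$ and $z_b(x)=(\nu/\mu)\,mU_b^\top x$. Define

$$
F(x)=\frac\mu m\sum_bf_b(z_b(x)),\qquad\xi=\nu\sum_b(n\zeta_b-1)\,U_be_b(z_b(x)).
$$

Then $\nabla F=\nu\sum_bU_b\nabla f_b(z_b)$, and the gap is at most $\Delta$.

*Smoothness.* The dual form of condition 1 is $(\frac1m\sum_b|mU_b^\top x|^2)^{1/2}\le a_n\|x\|$. Using condition 1 and its dual form, the smoothness constant of $F$ is at most $C_0\Lambda\nu^2a_n^2/\mu\le L$.

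*Noise.* The noise is centered, and it vanishes if $n=1$. Otherwise let $Y=\sum_b\zeta_b$. Conditioning on $\zeta_b=1$ and using Jensen's inequality,

$$
\mathbb EY^p=\sum_b\mathbb E[\zeta_bY^{p-1}]\le\frac mn\Big(1+\frac mn\Big)^{p-1}\le\frac mn+\Big(\frac mn\Big)^p.
$$

Thus $\sum_b|n\zeta_b-1|\le nY+m$ has $L_p$ norm at most $n^{1/q}m^{1/p}+2m$. Condition 2 and $\nu|e_b|\le1/3$ give $\mathbb E\,\mathsf N(\xi)^p\le\sigma^p$.

*Hardness.* Fix $b$. A method for $F$ gives a randomized method for $f_b$ that generates the other copies itself and makes the same number of calls. By Lemma B.1, $\mathbb E|\nabla f_b(z_b(\widehat x))|\ge\Lambda^{-10}/(2C_0)$. Condition 3 gives the claimed bound on average over the random instance, and therefore for some fixed instance. □

### C.2 Proof of Theorem 2

Let $g\in\mathcal H_T$ and choose $n$ as in (4), with $n=1$ for the first set. Take $g_1,\dots,g_k$ from Assumption 4. Put $m=1$ and $U_1v=k^{-1/2}\sum_iv_ig_i$. The triangle inequality gives conditions 1 and 2. Condition 3 holds with $\varepsilon=\mathsf S(g)/(2k^2)$. Apply Lemma C.1 and take the supremum over $g$. □

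### C.3 Proof of Theorem 4

Write $\mathrm{sv}_j(g)$ for the $j$th largest singular value. Every unitarily invariant norm satisfies $\mathrm{sv}_j(g)\,\varphi_{\mathsf N}(j)\le\mathsf N(g)$.

**Upper bound.** Fix a power of two $\ell\le r$. By symmetrization, it suffices to bound $\frac1n\mathbb E\|\sum_{t\le n}\pm\xi_t\|_{(\ell)}$.

Split each $\xi_t$ along its singular value decomposition. For each power of two $j<\ell$, let $\xi_t^{[j]}$ contain the indices $j,\dots,2j-1$. This piece has rank at most $j$ and spectral norm at most $\mathsf N(\xi_t)/\varphi_{\mathsf N}(j)$. We bound its contribution in two ways. First use $\|\cdot\|_{(\ell)}\le\ell^{1/q}\|\cdot\|_p$ and the type inequality for Schatten-$p$. Then use $\|\cdot\|_{(\ell)}\le\|\cdot\|_1$ and the triangle inequality. Together these give

$$
\frac1n\mathbb E\Big\|\sum_t\pm\xi_t^{[j]}\Big\|_{(\ell)}\le\frac{\sigma}{\varphi_{\mathsf N}(j)}\min\{\ell^{1/q}j^{1/p}n^{-1/q},\ j\}\le\ell H_n(\ell).
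$$

The remainder of $\xi_t$ has spectral norm at most $\mathsf N(\xi_t)/\varphi_{\mathsf N}(\ell)$. By the type inequality for the spectral norm, it contributes at most

$$
C\sqrt{\log(2r)}\;\ell\sigma n^{-1/q}/\varphi_{\mathsf N}(\ell)\le C\sqrt{\log(2r)}\;\ell H_n(\ell).
$$

Summing over $j$ and then over $\ell$ gives $\mathbb E\,\mathsf W_n(\bar\xi_n)\le C\log^2(2r)$. The norms $\mathsf W_n$ are nondecreasing in $n$, so Theorem 1 applies.

**Lower bound.** Take $g$ and $n$ as in (4). The same dyadic splitting gives a power of two $\ell$ such that $h=\mathrm{sv}_\ell(g)$ satisfies

$$
h\,\varphi_{\mathsf S}(\ell)\ge\mathsf S(g)/\log_2(2r),\qquad h\,\ell^{1/a}\le a_n.
$$

If $n>1$, then also $h\le H_n(\ell)$. Let $j$ attain the maximum defining $H_n(\ell)$, and put

$$
\ell'=\min\{\ell,\lfloor r/k\rfloor\},\qquad j'=\min\{j,\ell'\},\qquad m=\lfloor\ell'/j'\rfloor.
$$

Then $m\le\ell/j$, $mj'\le\ell$ and $\ell/4\le mkj'\le r$. For $b\le m$ and $i\le k$, choose diagonal matrices $P_{b,i}$ with disjoint supports, each having $j'$ entries equal to one and the rest zero. Set $U_bv=\frac hk\sum_iv_iP_{b,i}$.

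Since $a\le2$, for each $i$ we have

$$
\Big\|\sum_bv_{b,i}P_{b,i}\Big\|_a\le\ell^{1/a}\Big(\frac1m\sum_b|v_b|^2\Big)^{1/2}.
$$

Summing over $i$ gives condition 1. Condition 2 follows from $\mathsf N(U_bv)\le h\varphi_{\mathsf N}(j)|v|$ and $j/\ell\le1/m$.

Averaging over signs and permutations shows that a diagonal matrix supported on $D$ positions has $\mathsf S$-norm at least $\varphi_{\mathsf S}(D)$ times its mean absolute entry on those positions. Here $D=mkj'$ and $\varphi_{\mathsf S}(D)\ge\varphi_{\mathsf S}(\ell)/4$. So condition 3 holds with $\varepsilon=h\varphi_{\mathsf S}(\ell)/(4k^2)$. Lemma C.1 completes the proof. □

## D Proofs for Section 5

### D.1 Proof of Corollary 5

First let $b\ge p$. Hölder's inequality gives $\|g\|_{s_*}\le\|g\|_1^{1-\theta}\|g\|_b^\theta$, with equality when the nonzero singular values are equal. Testing such matrices of ranks $1$ and $r$ shows that $\kappa=r^{(1/s-1/s_*)_+}$. Also $\kappa_{\mathsf A}=1$ and $R^\theta=r^{1-1/s_*}$. Since $\varepsilon_T\le\sigma$, identity (2) gives $a_1\le\varepsilon_T$. Theorem 3 now gives the claim.

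For $b<p$, the noise class lies between the nuclear class and the Schatten-$p$ class. So it remains to prove the lower bound for nuclear noise.

Let $g$ have equal nonzero singular values, rank $1$ or $r$, and $\|g\|_{s_*}=\varepsilon_T$. Then $\|g\|_p\le\|g\|_1\le\min\{\sigma,\sqrt{\Delta L}\}$. Put $n=(\sigma/\|g\|_p)^q\ge1$. By (2), $\|g\|_1=a_n$, so $n\le T$. Taking $j=1$ in (5) gives, for every $\ell$,

$$
\|g\|_{(\ell)}\le\min\{\ell^{1/q}\|g\|_p,\ \|g\|_1\}\le\ell H_n(\ell).
$$

Hence $\omega_T'(\|\cdot\|_s)\ge\|g\|_s$, and Theorem 4 applies. □

### D.2 Proof of Theorem 6

Put $n=B/(1-\beta)\ge1$ and $K=\lfloor T/B\rfloor$. Given $g$ with $\mathsf A(g)=1$, we use $F(x)=\phi(\langle g,x\rangle)$ with noise parallel to $g$. If $\phi'$ is $L$-Lipschitz, then Assumption 2 holds. The momentum is a multiple of $g$, and we write $m_t$ for its coefficient. The position $y_t=\langle g,x_t\rangle$ satisfies

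$$
y_1=0,\qquad y_{t+1}=y_t-\eta\operatorname{sign}(m_t),\qquad\eta=\langle g,\mathcal D(g)\rangle>0.
$$

**Step 1. A short window cannot average the noise.** Let $g$ attain $\kappa_{\mathsf N}$, and put

$$
\epsilon=\frac1{40}\min\Big\{\frac{\sigma n^{-1/q}}{\mathsf N(g)},\ \sqrt{\Delta L}\Big\},\qquad\phi'(y)=\min\{\epsilon,(\epsilon+Ly)_+\}.
$$

The gap is $\epsilon^2/(2L)\le\Delta$. Use the scalar noise $2\epsilon(\zeta/\nu-1)$, where $\zeta\sim\mathrm{Bernoulli}(\nu)$ and $\nu=1/(100n)$. Its $L_p$ norm is at most $4\epsilon\nu^{-1/q}\le\sigma/\mathsf N(g)$, so Assumption 3 holds.

Every sample is at most $-\epsilon+2\epsilon\zeta/\nu$. Let $H=\lceil6/(1-\beta)\rceil$. The last $H$ batches contain a spike $\zeta=1$ with probability at most $\nu BH\le0.07$. If they contain none and $t\le H$, then $m_t<0$. If $t>H$, the terms $-\epsilon$ contribute at most $-\epsilon/2$ to $m_t$, while older spikes contribute at most $2\epsilon e^{-6}$ in expectation. By Markov's inequality, $\mathbb P(m_t\ge0)\le0.1$ for every $t$.

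The event $y_t<0$ requires more than half of $m_1,\dots,m_{t-1}$ to be nonnegative. Its probability is therefore at most $0.2$, and $\mathbb E|\phi'(y_t)|\ge0.8\epsilon$. Since $\mathsf N(g)\ge1/R$, the error is at least

$$
c\,\kappa_{\mathsf N}\min\{\sigma n^{-1/q},\ \sqrt{\Delta L}/R\}. \tag{12}
$$

**Step 2. A long window cannot follow the gradient.** Let $g$ attain $\kappa_{\mathsf A}$, use no noise, and put $\epsilon=\frac12\sqrt{\Delta L\min\{1,n/T\}}$.

If $L\eta\ge\epsilon$, let $\phi'(y)$ be $Ly-\epsilon/2$ clipped to $[-\epsilon/2,\epsilon/2]$. The gap is at most $\Delta$, and $|\phi'|=\epsilon/2$ on $\eta\mathbb Z$, which contains all iterates.

If $L\eta<\epsilon$, put $P=\lceil\epsilon/(L\eta)\rceil\ge2$, so that $\epsilon/L\le P\eta\le2\epsilon/L$. On $[0,(K-1)\eta]$ set $\phi'=-\mu-\psi$, where

$$
\mu=\epsilon\min\{1,(1-\beta)P\},\qquad\psi(y)=\frac\epsilon7\cos\Big(2\pi\max\Big\{1,\frac y{P\eta}\Big\}\Big).
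$$

Outside this interval, let $\phi'$ return to zero with slope $\pm L$ and stay there. Then $\phi'$ is $L$-Lipschitz, and the gap is at most

$$
\mu K\eta+\frac27P\eta\epsilon+\frac{\epsilon^2}L\le\frac{2\epsilon^2}{L}\Big(\frac Tn+1\Big)\le\Delta.
$$

We claim that $m_t<0$ and $y_t=(t-1)\eta$ for all $t\le K$. If $\mu=\epsilon$, this holds because $\phi'<0$ on the interval. Otherwise $\mu=(1-\beta)P\epsilon$. Put $\psi_i=\psi((i-1)\eta)$ and $\Psi_t=\sum_{i\le t}\psi_i$. The first $P$ terms equal $\epsilon/7$, and each later period sums to zero. Hence $0\le\Psi_t\le2P\epsilon/7$. Summation by parts gives

$$
\sum_{i\le t}\beta^{t-i}\psi_i=\Psi_t-(1-\beta)\sum_{i<t}\beta^{t-1-i}\Psi_i\ge-\frac27\mu\sum_{i\le t}\beta^{t-i}.
$$

So $m_t=-(1-\beta)\sum_{i\le t}\beta^{t-i}(\mu+\psi_i)<0$, and the claim follows by induction.

In the first sixth of each period we have $\psi_i\ge\epsilon/14$. Thus at least a sixth of the iterates satisfy $|\phi'(y_t)|\ge\epsilon/14$. For either range of $\eta$, the error is at least

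$$
c\,\kappa_{\mathsf A}\min\{a_n,\ \sqrt{\Delta L}\}. \tag{13}
$$

**Step 3. Combining the two instances.** Suppose the minima in (12) and (13) are both attained by their first terms. The larger bound is at least their geometric mean with weights $\theta$ and $1-\theta$. By (2), this mean is $c\,\kappa_{\mathsf A}^{1-\theta}\kappa_{\mathsf N}^\theta\varepsilon_T$. Otherwise one of the two bounds is at least $c\,\kappa_{\mathsf N}\sqrt{\Delta L}/R$, because $\kappa_{\mathsf N}\le R\kappa_{\mathsf A}$. □
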